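# Beyond Reverse KL: Tight Rényi Sample Complexity for Deterministic Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Leland and Choi showed that a smooth, decomposable and deterministic probabilistic circuit with known structure and $S$ parameters can be learned to reverse KL divergence $\epsilon$, with probability $1-\delta$, from $O((S+\log(1/\delta))/\epsilon)$ samples. We study how far this divergence can be strengthened in the same realizable setting. First, a smooth $f$-divergence with $f''(1)>0$ admits their rate if and only if it is at most a constant multiple of reverse KL. Next, for large $S$ and small $\epsilon,\delta$, we prove that the worst-case sample complexity in reverse Rényi divergence of order $\alpha\in[2,\infty]$ is

$$\Theta\!\left(\frac S\epsilon\left[\min\Big\{\alpha,\frac S\epsilon\Big\}+\log\frac1\delta\cdot\min\Big\{\frac{\alpha}{\log S},\frac1\epsilon\Big\}\right]\right),$$

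with absolute constants. An efficient estimator attains this bound by discounting every count and normalizing the circuit globally. Lastly, we construct circuits on which maximum likelihood needs exponentially many samples at every fixed order $\alpha>1$, and circuits on which every node-by-node estimator needs $\Omega(S^2/(\epsilon\log S))$ samples at order 2.

## 1 Introduction

Probabilistic circuits (PCs) describe distributions by networks of sums and products, with structural constraints that allow the probabilities of many events to be computed exactly (Choi, Vergari, and Van den Broeck 2020). For a learned PC $\hat P$, the reliability of these answers depends on the divergence in which it approximates the truth $P$. A reverse KL divergence of $\epsilon$ still allows an event of probability $2^{-S}$ to receive mass of order $\epsilon/S$. A reverse Rényi divergence of $\epsilon$ at order $\alpha>1$ ensures $\hat P(A)\le(e^\epsilon P(A))^{1-1/\alpha}$ for every event $A$. How many more samples does this stronger guarantee cost?

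Our starting point is the work of Leland and Choi (2026). Write $L=\log(1/\delta)$. Building on Agrawal (2020), they prove that $\Theta((S+L)/\epsilon)$ samples learn deterministic PCs of known structure in reverse KL, using closed-form maximum likelihood. The closest other work concerns the forward direction, which penalizes underestimation. For distributions on $k$ symbols, Kamath et al. (2015) study expected risk. With $M$ samples, the high-probability rate is $(k+L\log k)/M$ in forward KL (Mourtada 2025; see also van der Hoeven, Olkhovskaia, and van Erven 2025), and $(k+L\sqrt k)/M+kL^2/M^2$ in forward $\chi^2$ (Louati 2025). Arora et al. (2023) study forward $\chi^2$ for Bayesian networks. To our knowledge, the high-probability rates in the reverse direction were unknown above order one, even for a single sum node.

We first prove that reverse KL is maximal among smooth $f$-divergences with $f''(1)>0$: no stronger one admits the rate of Leland and Choi (Theorem 1, Section 3). We then prove a lower bound for every learner at every order $\alpha>1$ (Theorem 2, Section 3) and match it with an efficient estimator (Theorem 3, Section 4). The constants are absolute for $\alpha\ge2$ and depend on $\alpha$ for $1<\alpha<2$. For large $S$ and small $\epsilon,\delta$, the worst case over structures is as follows.

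| Divergence | Order of the sample complexity |
|---|---|
| Reverse KL (Leland and Choi 2026) | $(S+L)/\epsilon$ |
| Any fixed $\alpha\in(1,\infty)$, including reverse $\chi^2$ | $(S+SL/\log S)/\epsilon$ |
| $\alpha=\infty$, that is, $\hat P\le e^\epsilon P$ everywhere | $(S^2+SL)/\epsilon^2$ |

At constant confidence, therefore, every fixed finite order costs only a constant factor more than reverse KL. Achieving this requires a different kind of estimator. Maximum likelihood can need exponentially many samples, and at order 2 any rule that treats each sum node separately can need nearly quadratically many (Theorems 4 and 5, Section 5).

## 2 Preliminaries

### 2.1 Divergences and Sample Complexity

Logarithms are natural, and $\beta=\alpha-1$ throughout. The Rényi divergences are

$$D_\alpha(Q\|P)=\frac1\beta\log\sum_x Q(x)^\alpha P(x)^{-\beta},\qquad D_\infty(Q\|P)=\log\max_x\frac{Q(x)}{P(x)}.$$

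"Reverse" means that the estimate is the first argument. For $\alpha>1$, $D_\alpha$ is nondecreasing in $\alpha$, is at least $D_{\mathsf{KL}}$, and satisfies the data processing inequality (van Erven and Harremoës 2014). Also, $\chi^2=e^{D_2}-1$. We use Pinsker's inequality $D_{\mathsf{KL}}\ge2D_{\mathsf{TV}}^2$ and two consequences of data processing. For every event $A$,

$$D_\alpha(Q\|P)\ge\log\frac{Q(A)}{P(A)}+\frac{\log Q(A)}{\beta},\tag{1}$$

$$D_{\mathsf{KL}}(Q\|P)\ge Q(A)\log\frac1{P(A)}-\log2.\tag{2}$$

An algorithm *$(\epsilon,\delta)$-learns* a class if, for every $P$ in the class, its output on $M$ independent samples satisfies $D_\alpha(\hat P\|P)\le\epsilon$ with probability at least $1-\delta$. It may be randomized and may output any distribution.

### 2.2 Probabilistic Circuits

A *structure* $\mathcal G$ is a rooted DAG of sum nodes, product nodes and Boolean indicator leaves. All our structures satisfy three conditions:

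- *Smoothness:* the children of a sum node depend on the same variables.
- *Decomposability:* the children of a product node depend on disjoint variables.
- *Determinism:* the children of a sum node have disjoint supports when all weights are positive.

Each edge $e$ leaving a sum node $n$ has a weight $\theta_e$, and these weights form a probability vector $\theta_n$. The *size* is the number of such edges, and $\mathcal C_{\mathcal G}$ is the resulting class of distributions. Let $M_\alpha(S,\epsilon,\delta)$ be the number of samples needed to $(\epsilon,\delta)$-learn $\mathcal C_{\mathcal G}$ with $\mathcal G$ known, maximized over structures of size at most $S$.

To sample from a PC, choose a child independently at every sum node and follow these choices from the root, taking all children of product nodes. Each node is reached at most once. The resulting assignment $x$ determines its tree, and $P(x)=\prod_{e\in\mathsf{tree}(x)}\theta_e$. We write $x\ni n$ when this tree contains $n$, and $P(n)=\sum_{x\ni n}P(x)$.

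Number the sum nodes $1,\dots,T$, ancestors first. Let $N_n$ and $N_e$ count the samples whose trees contain $n$ and $e$. Let $\mathcal F_n$ record the choices of all samples at nodes $1,\dots,n$. Then $\mathcal F_{n-1}$ determines $N_n$, and given $\mathcal F_{n-1}$ the counts leaving $n$ are multinomial with parameters $(N_n,\theta_n)$.

The *closed-form estimator* $\bar P$ has weights $\bar\theta_e=N_e/N_n$, chosen arbitrarily if $N_n=0$. Put $K_n=N_nD_{\mathsf{KL}}(\bar\theta_n\|\theta_n)$, with $K_n=0$ if $N_n=0$.

**Lemma 1 (Closed-Form Estimator; Leland and Choi 2026).** *The circuit $\bar P$ reaches $n$ with probability $N_n/M$ and uses $e$ with probability $N_e/M$. Moreover, $M D_{\mathsf{KL}}(\bar P\|P)=\sum_nK_n$. If $\sum_n(|\mathsf{ch}(n)|-1)\le S$, this quantity exceeds $2(S+u)$ with probability at most $e^{-u}$.*

*Proof.* Reach probabilities and normalized counts obey the same top-down recursion. The identity follows by expanding $\log(\bar P/P)$ over edges. Agrawal (2020) gives $\mathbb E[e^{K_n/2}\mid\mathcal F_{n-1}]\le2^{|\mathsf{ch}(n)|-1}$. Iterate over $n$ and apply Markov's inequality. ∎

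## 3 Lower Bounds Beyond Reverse KL

### 3.1 Reverse KL Is Maximal

Let $f:(0,\infty)\to\mathbb R$ be convex and twice continuously differentiable near 1, with $f''(1)>0$. Normalize it so that $f(1)=f'(1)=0$, which makes $f\ge0$. Set $D_f(Q\|P)=\sum_xP(x)f(Q(x)/P(x))$, with the usual limits at zero probabilities. Reverse KL corresponds to $h(t)=t\log t-t+1$.

**Theorem 1 (Maximality).** *For such $f$, the following are equivalent.*

1. *There is a constant $C$ such that, for every structure of size $S$ and all $M,\delta$, some learner guarantees $D_f(\hat P\|P)\le C(S+L)/M$ with probability at least $1-\delta$.*
2. *There is a constant $C'$ with $f\le C'h$.*

*This remains true if the first statement is required only for single sum nodes and for $M$ sufficiently large in terms of $S$ and $\delta$.*

The main difficulty for a learner is a symbol seen only a few times. Discarding all such symbols loses too much mass, while keeping them risks keeping one that is much rarer than it looks. This limits the growth of $f$ at infinity. To bound $f$ near zero, we adapt the construction of Mourtada (2025, Lemma 1).

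*Proof.* Statement 2 implies statement 1 by Lemma 1. For the converse, use one sum node over $k+1$ point masses, labelled $0,\dots,k$. Take $M$ large, and write $Q$ for the learner's output.

*Growth at infinity.* Fix $t\ge2$ and set

$$j=5C/f(1/2),\qquad L=3j\log(2t)+3,\qquad k=\lceil L\rceil+1.$$

The guaranteed error is at most $2Ck/M$. Let $P_0$ give mass $j/M$ to each of $1,\dots,k$ and the rest to symbol 0. Obtain $P_i$ by lowering the mass of $i$ to $j/(2tM)$ and moving the difference to 0. Then $MD_{\mathsf{KL}}(P_0\|P_i)\le j\log(2t)$.

Let $H=\{i\ge1:Q(i)\ge j/(2M)\}$. If $|H|\le k/2$, then

$$D_f(Q\|P_0)\ge \frac{kj}{2M}f(1/2)>\frac{2Ck}{M}.$$

Hence some $i$ belongs to $H$ with probability at least $(1-\delta)/2\ge1/3$ under $P_0$. Since $L/3-\log2>j\log(2t)$, inequality (2) shows that $i\in H$ has probability greater than $\delta$ under $P_i$. It therefore occurs on some successful run for $P_i$. On that run, $\frac{j}{2tM}f(t)\le2Ck/M$. Thus $f(t)=O(t\log t)$.

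*Boundedness at zero.* Take $L=k\ge3$, so the guaranteed error is at most $3Ck/M$. Let $c=f(2)>0$. The divergence from $Q$ to the point mass at 0 is at least $c(1-Q(0))$. So on the all-zero sample, with probability at least $2/3$, at least half of the symbols $i\ge1$ have $Q(i)\le6C/(cM)$. Fix an $i$ for which this has probability at least $1/3$.

Now let the truth give mass $k/(4M)$ to $i$ and the rest to 0. The all-zero sample has probability at least $e^{-k/2}$, and $e^{-k/2}/3>\delta$. Hence some successful run has $Q(i)\le6C/(cM)$. For large $k$ this gives

$$\frac k{4M}\,f\!\left(\frac{24C}{ck}\right)\le\frac{3Ck}M.$$

Letting $k\to\infty$ yields $f(0^+)\le12C$.

Finally, $f/h$ is bounded near 1 by smoothness. It is therefore bounded on $(0,\infty)$. ∎

### 3.2 Rényi Divergences

We next quantify the cost of going past reverse KL.

**Theorem 2 (Lower Bound).** *There are absolute constants $c,S_0,\epsilon_0,\delta_0>0$ such that, for $S\ge S_0$, $\epsilon\le\epsilon_0$, $\delta\le\delta_0$ and $\alpha\in(1,\infty]$,*

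$$M_\alpha(S,\epsilon,\delta)\ge\frac{cS}\epsilon\left[\min\Big\{\alpha,\frac S\epsilon\Big\}+L\min\Big\{\frac{\alpha-1}{\log S},\frac1\epsilon\Big\}\right].$$

The second term comes from a single sum node, and the first from a product of bits. We prove each bound at a convenient accuracy and transfer it to smaller $\epsilon$ by placing the hard circuit in a rarely visited branch.

Given $\mathcal G$, introduce a new variable $Y$. Let $\mathcal G^+$ have a root sum node with two children: the all-zero point mass, and the product of $\mathbb I[Y=1]$ with $\mathcal G$. This increases the size by 2.

**Lemma 2 (Dilution).** *Let $1<\alpha<\infty$ and $2\epsilon\le\epsilon'\le1$. If $M$ samples suffice to $(\epsilon,\delta)$-learn $\mathcal C_{\mathcal G^+}$, then $\lfloor4\epsilon M/\epsilon'\rfloor$ samples suffice to $(\epsilon',2\delta)$-learn $\mathcal C_{\mathcal G}$.*

*Proof.* Let $\rho=2\epsilon/\epsilon'$, and let $P^+$ place $P$ in the branch $Y=1$ with weight $\rho$. Simulate $M$ samples from $P^+$, conditioned on at most $2\rho M$ of them entering this branch. That event has probability at least $1/2$. So the output $Q$ satisfies $D:=D_\alpha(Q\|P^+)\le\epsilon$ with probability at least $1-2\delta$.

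In that case $q=Q(Y=1)>0$, since otherwise $D\ge\rho>\epsilon$. Return $Q'=Q(\cdot\mid Y=1)$, and put $D'=D_\alpha(Q'\|P)$. By Hölder's inequality,

$$e^{\beta D}\ge\frac{(1-q)^\alpha}{(1-\rho)^\beta}+\frac{q^\alpha}{(\rho e^{-D'})^\beta}\ge(1-\rho+\rho e^{-D'})^{-\beta}.$$

Thus $1-e^{-D'}\le(1-e^{-D})/\rho\le\epsilon'/2\le1-e^{-\epsilon'}$. ∎

**Proposition 1 (One Sum Node).** *Let $k\ge2$ be even, $1<\alpha<\infty$, $u\ge8(\log k)/\beta$, $\bar u=\min\{u,1\}$ and $\delta'\le1/64$. Any algorithm that $(\bar u/16,\delta')$-learns distributions on $k$ symbols needs*

$$M\ge\frac{k\log(1/\delta')}{36\,u\bar u}.$$

*Proof.* Let $P_0$ be uniform. Let $P_i$ give mass $e^{-u}/k$ to $i$ and share the rest equally. Then $D_{\mathsf{KL}}(P_0\|P_i)\le u/k$. For $u\le1$ it is also at most $\chi^2(P_0\|P_i)\le2eu^2/k$. In both cases it is at most $6u\bar u/k$.

For the output $Q$, let $H=\{i:Q(i)\ge e^{-\bar u/2}/k\}$. If $i\in H$, then (1) gives

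$$D_\alpha(Q\|P_i)\ge\frac u2-\frac{2\log k}\beta\ge\frac u4.$$

So $i\in H$ has probability at most $\delta'$ under $P_i$.

Suppose $|H|\le k/2$, and let $A$ be the complement of a set of $k/2$ symbols outside $H$. Then $P_0(A)=1/2$ and $Q(A)\ge1-e^{-\bar u/2}/2$. If $u\ge1$, Pinsker's inequality gives $D_\alpha(Q\|P_0)\ge(1-e^{-1/2})^2/2>1/16$. If $u<1$, then (1) and concavity give

$$D_\alpha(Q\|P_0)\ge\log(2-e^{-u/2})-\frac{\log2}\beta\ge0.33u-\frac u8>\frac u{16}.$$

Success under $P_0$ therefore requires $|H|>k/2$, so some $i$ lies in $H$ with probability at least $1/3$ under $P_0$. By (2),

$$\frac{6u\bar uM}k\ge\frac13\log\frac1{\delta'}-\log2\ge\frac16\log\frac1{\delta'}.\qquad∎$$

**Proposition 2 (Product of Bits).** *Suppose $1/\beta\le\epsilon'\le1/400$ and $\beta\epsilon'\le m/2500$. Any algorithm that $(\epsilon',1/8)$-learns product distributions on $2m$ bits needs $M\ge m\beta/(320000\,\epsilon')$.*

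The proof is in Appendix A.1. Its main point is that even an output that is not a product cannot be close to most of the products that remain plausible after seeing the data.

*Proof of Theorem 2.* The claimed bound is constant for $\alpha\ge1+S/\epsilon$, so by monotonicity we may assume that $\alpha$ is finite. Take $\epsilon\le1/800$ and $\delta\le1/128$. It suffices to prove the two terms separately.

For the second term, let $k$ be the largest even integer at most $S-2$, and let $u=\max\{8(\log k)/\beta,32\epsilon\}$. Then $\epsilon'=\bar u/16\ge2\epsilon$. Lemma 2 and Proposition 1 give

$$M\ge\frac{k\log(1/(2\delta))}{2304\,u\epsilon}=\Omega\!\left(\frac{SL}\epsilon\min\Big\{\frac\beta{\log S},\frac1\epsilon\Big\}\right).$$

For the first term, suppose first that $\beta<400$. Learning a distribution on $S$ symbols to small total variation error $\eta$ takes $\Omega(S/\eta^2)$ samples (see Canonne 2020). Pinsker's inequality then gives $M=\Omega(S/\epsilon)$.

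If $\beta\ge400$, take $S_0$ large enough that $m=\lfloor(S-2)/4\rfloor\ge2500$. Put $\beta_*=\min\{\beta,m/(5000\epsilon)\}\ge400$ and $\epsilon'=\max\{1/\beta_*,2\epsilon\}$. Proposition 2 applies at order $1+\beta_*\le\alpha$, and its structure has size $4m$. Lemma 2 gives $M=\Omega(m\beta_*/\epsilon)$, as required. ∎

## 4 Matching Sample Complexity Bounds

We now give an estimator that attains the lower bound. First replace every sum node by a chain of binary sum nodes, deleting those with one child. This preserves $\mathcal C_{\mathcal G}$ and leaves $T\le S$ sum nodes. There are then at most $2S$ weighted edges and at most $2^S$ trees.

**Definition 1 (Discounted Estimator).** For an integer $d\ge1$ and each edge $e$ leaving a sum node $n$, let $w_e=(N_e-d)_+/N_n$, with $w_e=0$ if $N_n=0$. Set

$$W(x)=\prod_{e\in\mathsf{tree}(x)}w_e,\qquad Z=\sum_xW(x),\qquad\hat P=W/Z.$$

One bottom-up pass computes the total mass $Z_n$ of every node. The weights $w_{n,c}Z_c/Z_n$, chosen arbitrarily where $Z_n=0$, then represent $\hat P$ (Peharz et al. 2015). So $\hat P\in\mathcal C_{\mathcal G}$, and computing it takes one pass more than the closed-form estimator.

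Subtracting a constant from counts is known as absolute discounting (Ney, Essen, and Kneser 1994), where the removed mass is given to unseen events. Here it is discarded, so a poorly estimated subcircuit also loses weight at its ancestors.

**Theorem 3 (Upper Bound).** *Let $\mathcal G$ have size at most $S$, where $S\ge2$. Let $\alpha\in[2,\infty]$, $\epsilon\in(0,1]$, $\delta\in(0,1)$ and*

$$d=\left\lceil\min\left\{1+\frac{20\alpha\log(8S/\delta)}{\log S},\ \ \alpha+\frac{2L}\epsilon,\ \ \frac{2(S+L)}\epsilon\right\}\right\rceil.$$

*If $M\ge16dS/\epsilon$, the discounted estimator $(\epsilon,\delta)$-learns $\mathcal C_{\mathcal G}$.*

The proof has three ingredients. Discounting removes little mass, it keeps the first $d$ moments of $W/P$ at most one, and the resulting divergence concentrates.

**Lemma 3 (Retained Mass).** $Z\ge1-2dS/M$.

*Proof.* If $N_e>0$, then $w_e=\bar\theta_e(1-d/N_e)_+$. Hence, whenever $\bar P(x)>0$,

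$$W(x)\ge\bar P(x)\Big(1-\sum_{e\in\mathsf{tree}(x)}\frac d{N_e}\Big).$$

Sum over these $x$. By Lemma 1, each edge with $N_e>0$ subtracts $(N_e/M)(d/N_e)=d/M$. ∎

Edges with $\theta_e=0$ have $w_e=0$ almost surely, so we consider only edges and assignments of positive probability. Put $r_e=w_e/\theta_e$. Let $R_n(x)$ be the product of $r_e$ over the edges of $\mathsf{tree}(x)$ that leave nodes $1,\dots,n$. Then $R_0=1$ and $R_T=W/P$.

**Lemma 4 (Moments).** *For $0<s\le d$ and $e$ leaving $n$, $\mathbb E[r_e^s\mid\mathcal F_{n-1}]\le1$. Consequently, $\mathbb E[R_n(x)^s]\le1$ for all $n$ and $x$.*

*Proof.* If $N_n<d$, then $w_e=0$. Otherwise $w_e^d\le\binom{N_e}d/\binom{N_n}d$. The right side is the classical unbiased estimator of $\theta_e^d$ (used for Rényi entropy by Acharya et al. 2017). This proves the case $s=d$, and Jensen's inequality gives smaller $s$. A tree uses at most one edge from each sum node, so iterated conditioning gives the second claim. ∎

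Write $F(s)=\sum_xP(x)R_T(x)^s$.

**Proposition 3 (Concentration).** *If $2\le\alpha<\infty$ and $d\ge1+20\alpha\log(8S/\delta)/\log S$, then $F(\alpha)\le1+4\beta dS/M$ with probability at least $1-\delta$.*

The proof, in Appendix A.2, reveals the nodes in order to obtain a supermartingale. Its increments may be inflated by a small power of $S$ without harm. This slack is why the discount can be divided by $\log S$.

*Proof of Theorem 3.* Lemma 3 gives $Z>0$ and $-\log Z\le4dS/M\le\epsilon/4$. Hence, for $2\le s<\infty$,

$$D_s(\hat P\|P)=\frac{\log F(s)-s\log Z}{s-1}\le\frac{\log F(s)}{s-1}+\frac\epsilon2.\tag{3}$$

We consider which term attains the minimum defining $d$. Each conclusion below holds with probability at least $1-\delta$.

If it is the first, Proposition 3 gives $\log F(\alpha)/\beta\le\epsilon/4$, and (3) applies.

If it is the second, Lemma 4 and Markov's inequality give $F(d)\le1/\delta$. Then $D_\alpha\le D_d\le L/(d-1)+\epsilon/2\le\epsilon$.

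If it is the third, the same argument gives $\sum_xR_T(x)^d\le2^S/\delta$. Then $D_\alpha\le D_\infty\le(S+L)/d-\log Z\le\epsilon$. ∎

**Corollary 1 (Tight Bound).** *For $S\ge S_0$, $\epsilon\le\epsilon_0$, $\delta\le\delta_0$ and $\alpha\in[2,\infty]$, with absolute constants,*

$$M_\alpha(S,\epsilon,\delta)=\Theta\!\left(\frac S\epsilon\left[\min\Big\{\alpha,\frac S\epsilon\Big\}+L\min\Big\{\frac\alpha{\log S},\frac1\epsilon\Big\}\right]\right).$$

*For $1<\alpha<2$, $M_\alpha$ lies between $\Omega((\alpha-1)M_2)$ and $M_2$.*

*Proof.* If $\alpha\ge S/\epsilon$, the bracket equals $(S+L)/\epsilon$. Otherwise it equals $\alpha+\alpha L/\log S$ or $\alpha+L/\epsilon$. In each case $d$ is at most a constant times the bracket. Theorem 2 and monotonicity in $\alpha$ give the rest. ∎

## 5 Limits of Node-by-Node Learning

On a single sum node with $k$ children, the closed-form estimator has expected reverse $\chi^2$ error at most $(k-1)/M$. One might hope to add such bounds over nodes, as Lemma 1 does for reverse KL. The next example rules this out.

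**Theorem 4 (Closed-Form Estimator).** *For each $k$ there is a structure of size $2k+2$ with the following property. For every $\alpha>1$ and $1\le M\le2^{(\alpha-1)k/2}$, some $P$ in its class has $D_\alpha(\bar P\|P)\ge(k\log2)/2$ with probability at least $1/e$.*

*Proof.* Use $\mathcal G^+$, where $\mathcal G$ is a product of $k$ bits. Make the bits uniform and give their branch weight $1/M$. With probability at least $1/e$, exactly one sample $x$ enters the branch. Then $\bar P(x)=1/M$ and $P(x)=2^{-k}/M$. By (1), $D_\alpha(\bar P\|P)\ge k\log2-(\log M)/\beta$. ∎

Call a learner *local* if it outputs weights for the given structure, and the weights at each sum node are a deterministic function of the counts leaving that node. The function may depend on the node, the structure, $M$, $\epsilon$ and $\delta$. This covers pseudocounts, as well as thresholding or discounting followed by normalization within each node.

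**Theorem 5 (Local Learners).** *For large $k$, $\epsilon\le1/16$ and $\delta\le1/12$, there is a structure of size $5k$ on which every local learner needs $\Omega(k^2/(\epsilon\log k))$ samples to $(\epsilon,\delta)$-learn in $D_2$.*

*Proof.* The root selects one of $k$ visible addresses. Address $i$ leads to a copy of the root of $\mathcal G^+$, called gate $i$. All gates share one product $\mathcal G$ of $k$ bits. Make the address uniform, and let $p=16\epsilon$. Success implies $\chi^2(\hat P\|P)\le2\epsilon$. Let $y_i=\hat P(\text{address }i,\,Y=1)$.

First let every gate choose $Y=1$ with probability $p$. If $y_i<p/(2k)$ for at least $k/2$ addresses, then $\chi^2(\hat P\|P)>p/8=2\epsilon$. So some $i$ has $y_i\ge p/(2k)$ with probability at least $1/3$.

Now let all gates other than $i$ choose $Y=0$ surely. Identify bits with signs, and give them the product law $P_v$ with mean $\tau v$, where $v\in\{\pm1\}^k$ and $\tau^2=16(\log k)/k$. The joint law of the counts at the root and at gate $i$ is unchanged. By locality, so is the law of $y_i$. Hence, with probability at least $1/4$, the learner succeeds and $y_i\ge p/(2k)$.

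Let $Q$ be the learned product on the bits. On this event, the branch below gate $i$ alone gives

$$2\epsilon\ge\frac{y_i^2}{p/k}\,\chi^2(Q\|P_v)\ge\frac p{4k}\,\chi^2(Q\|P_v).$$

So $D_{\mathsf{KL}}(Q\|P_v)\le\log(1+k/2)\le\log k$. Guess $v$ from the signs of the means of $Q$. Each wrong sign contributes at least $\tau^2/2$ to this divergence, so at most $k/8$ signs are wrong.

Draw $v$ uniformly, and compare with the experiment in which the bits are uniform regardless of $v$. There, such a good guess has probability at most $e^{-k/4}$ by Hoeffding's inequality. The KL divergence from the first joint law of $v$ and the data to the second is at most $M(p/k)\cdot k\tau^2$. By (2), $Mp\tau^2\ge k/16-\log2$, which is the claimed bound. ∎

## 6 Conclusion

Among the smooth $f$-divergences considered here, the rate of Leland and Choi extends no further than reverse KL. For Rényi orders above one, we found the worst-case sample complexity of deterministic PCs of known structure and attained it by discounting and global normalization. The bounds do not identify the complexity of each individual structure, and their constants are not uniform as $\alpha\to1$. It is also open how well an estimator can do without knowing $\delta$.

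## A Proofs

### A.1 Proof of Proposition 2

Let $\tau=50\sqrt{\epsilon'/(\beta m)}$. The hypotheses give $\beta\ge400$, $\beta\tau\le1$ and $\tau\sqrt m\le50\epsilon'$. For a sign vector $v$, let $P_v$ be the product distribution on signs with mean $\tau v$. Each coordinate has KL divergence at most $\tau^2$ to the uniform law. Draw $v\in\{\pm1\}^{2m}$ uniformly, and suppose for contradiction that a learner succeeds with

$$M\le\frac1{128\tau^2}=\frac{m\beta}{320000\,\epsilon'}.$$

**Step 1: one output must serve many targets.** The $M$ observations of coordinate $i$ have law $\Pi_+$ or $\Pi_-$, according to $v_i$. By Pinsker's inequality and the triangle inequality, these laws are within total variation $\tau\sqrt{2M}\le1/8$. We can therefore write $\Pi_\pm=\frac78\Pi_0+\frac18\Pi'_\pm$. Call a coordinate *erased* if its observations come from the common component $\Pi_0$.

By Markov's inequality, at least $m$ coordinates are erased with probability at least $3/4$. Given this, the learner fails with probability at most $1/6$. Condition further on the data, the learner's randomness, the erased set, and all signs except those of the first $m$ erased coordinates. The output is now fixed, and the remaining $m$ signs are uniform. For some such conditioning, the failure probability is at most $1/4$.

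Marginalize to these $m$ coordinates. We obtain a distribution $Q$ on $\{\pm1\}^m$ and a set $V$ containing at least $3/4$ of the sign vectors, such that $D_\alpha(Q\|P_v)\le\epsilon'$ for all $v\in V$.

**Step 2: $Q$ is nearly uniform.** For $v\in V$, Jensen's inequality gives

$$D_{\mathsf{TV}}(Q\|P_v)=\mathbb E_Q\Big(1-\frac{P_v}Q\Big)_+\le\mathbb E_Q\Big(\log\frac Q{P_v}\Big)_+\le\frac{\log(1+e^{\beta\epsilon'})}\beta\le2\epsilon'.$$

Also, $P_v$ is within total variation $\tau\sqrt m\le50\epsilon'$ of uniform. So $g=2^mQ$ satisfies $\mathbb E_x(1-g(x))_+\le100\epsilon'$ for uniform $x$. By Markov's inequality, $g\ge1-200\epsilon'\ge e^{-400\epsilon'}$ on a set $A$ containing at least half of the cube.

**Step 3: a tilted coupling.** Since $\beta\tau\le1$,

$$a:=\frac{(1+\tau)^{-\beta}+(1-\tau)^{-\beta}}2\ge\cosh(\beta\tau)\ge e^{\beta^2\tau^2/3},$$

and hence $a^m\ge e^{833\beta\epsilon'}$. The distribution

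$$\pi(x,v)=(4a)^{-m}\prod_i(1+\tau v_ix_i)^{-\beta}$$

has uniform marginals. Thus $\pi(A\times V)\ge\frac12+\frac34-1=\frac14$. Using $\alpha\le2\beta$,

$$e^{\beta\epsilon'}\ge2^{-m}\sum_{v\in V}e^{\beta D_\alpha(Q\|P_v)}=a^m\,\mathbb E_\pi\big[\mathbb I[v\in V]\,g(x)^\alpha\big]\ge\tfrac14e^{33\beta\epsilon'}.$$

This contradicts $\beta\epsilon'\ge1$. ∎

### A.2 Proof of Proposition 3

Put $\ell=\log(8S/\delta)$ and $B=S^{1/10}$. The hypothesis gives

$$d>\alpha,\qquad\alpha\ell\le\frac{d\log S}{20},\qquad e^{2\ell\beta/(d-1)}\le B.\tag{4}$$

**Step 1: a supermartingale.** Define

$$\mu_n=\sum_{x\ni n}P(x)R_{n-1}(x)^\alpha,\qquad A_n=\sum_{e\text{ leaving }n}\theta_er_e^\alpha,\qquad\Delta_n=\mu_n(A_n-1).$$

For a fresh $x\sim P$, the choices at nodes before $n$ determine both $R_{n-1}(x)$ and whether $x\ni n$. The choice at $n$ is independent of them. Hence

$$\sum_xP(x)\big(R_n(x)^\alpha-R_{n-1}(x)^\alpha\big)=\Delta_n,$$

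and so $F(\alpha)-1=\sum_n\Delta_n$. The variable $\mu_n$ is determined by $\mathcal F_{n-1}$, so Lemma 4 gives $\mathbb E[\Delta_n\mid\mathcal F_{n-1}]\le0$.

**Step 2: a good event.** Let $\mathcal E$ be the event that all of the following hold at every sum node $n$:

- (a) $r_e^d\le e^\ell$ for each edge $e$ leaving $n$;
- (b) $\sum_{x\ni n}P(x)R_{n-1}(x)^d\le e^\ell P(n)$;
- (c) either $N_n=0$ or $P(n)\le e^\ell N_n/M$;
- (d) $K_n\le\ell$.

At a given node, (a) and (b) fail with probabilities at most $2e^{-\ell}$ and $e^{-\ell}$, by Lemma 4 and Markov's inequality. Since $N_n$ is binomial with parameters $(M,P(n))$,

$$\mathbb E\Big[\frac{MP(n)}{N_n};\,N_n\ge1\Big]\le2\,\mathbb E\frac{MP(n)}{N_n+1}\le2,$$

so (c) fails with probability at most $2e^{-\ell}$. The two-sided Chernoff bound for a binomial gives the same bound for (d). Altogether, $\Pr[\mathcal E^c]\le7Se^{-\ell}=7\delta/8$.

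We always have $\sum_{x\ni n}P(x)R_{n-1}(x)\le N_n/M$. Indeed, replacing each $w_e$ by $\bar\theta_e\ge w_e$ bounds this sum by the probability of reaching $n$ when the earlier nodes use $\bar\theta$. That probability is $N_n/M$ by Lemma 1. In particular, $\mu_n=0$ if $N_n=0$.

Let $\lambda=\beta/(d-1)$, so that $\alpha=(1-\lambda)+\lambda d$. On $\mathcal E$, Hölder's inequality together with (b), (c) and (4) gives

$$\mu_n\le\Big(\frac{N_n}M\Big)^{1-\lambda}\Big(\frac{e^{2\ell}N_n}M\Big)^\lambda\le\frac{BN_n}M.\tag{5}$$

Also, (a) and (4) give $r_e^\beta\le B$.

**Step 3: the increments.** Suppose $N_n\ge1$, since otherwise $\Delta_n=0$. From $r^\alpha\ge1+\alpha(r-1)$ we always have

$$A_n-1\ge\alpha\Big(\sum_{e\text{ leaving }n}w_e-1\Big)\ge-\frac{2\alpha d}{N_n}.\tag{6}$$

For an upper bound, note that

$$s^\alpha-1-\alpha(s-1)\le\alpha\beta B\,h(s)\qquad\text{for }0\le s\le B^{1/\beta}.$$

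This holds because both sides and their first derivatives vanish at 1, and their second derivatives are $\alpha\beta s^{\beta-1}\le\alpha\beta B/s$.

Put $\bar r_e=\bar\theta_e/\theta_e$ and $s_e=\min\{\bar r_e,B^{1/\beta}\}$. On $\mathcal E$ we have $r_e\le s_e\le\bar r_e$. Since $h$ increases on $[1,\infty)$, we also have $h(s_e)\le h(\bar r_e)$. Therefore

$$r_e^\alpha-1-\alpha(\bar r_e-1)\le s_e^\alpha-1-\alpha(s_e-1)\le\alpha\beta B\,h(\bar r_e).$$

Multiply by $\theta_e$ and sum over the edges leaving $n$. The linear terms cancel, leaving $A_n-1\le\alpha\beta BK_n/N_n$. With (5), on $\mathcal E$,

$$\Delta_n\le\frac{\alpha\beta B^2K_n}M.\tag{7}$$

**Step 4: summation.** Suppose first that $\ell\ge\sqrt S$. By Lemma 1, $\sum_nK_n\le2(S+\ell)\le4\ell\sqrt S$ except with probability $e^{-\ell}$. If $\mathcal E$ also holds, (7) and (4) give

$$F(\alpha)-1\le\frac{4\beta\alpha\ell S^{7/10}}M\le\frac{\beta d\,S^{7/10}\log S}{5M}\le\frac{\beta dS}M.$$

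Suppose instead that $\ell<\sqrt S$, and define

$$\xi_n=\mathbb I\Big[\mu_n\le\frac{BN_n}M\Big]\min\Big\{\Delta_n,\frac{\alpha\beta B^2\ell}M\Big\}.$$

The indicator is determined by $\mathcal F_{n-1}$, so $\mathbb E[\xi_n\mid\mathcal F_{n-1}]\le0$. By (5), (7) and (d), $\xi_n=\Delta_n$ on $\mathcal E$. By (6), $\xi_n$ always lies in $[-2\alpha dB/M,\ \alpha\beta B^2\ell/M]$. Using $\alpha\le2\beta$ and (4), this interval has length at most

$$\frac{\beta dB^2}M\Big(4+\frac{\log S}{20}\Big)\le\frac{5\beta dS^{1/4}}M.$$

The Azuma–Hoeffding inequality now gives, except with probability $e^{-\ell}$,

$$\sum_n\xi_n\le\frac{5\beta dS^{1/4}}M\sqrt{\frac{S\ell}2}\le\frac{4\beta dS}M.$$

In either case, the total failure probability is at most $7\delta/8+e^{-\ell}\le\delta$. ∎
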